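\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Multi-agent Robust Consensus\\ A Short Proof by a Sorted-state Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Johansson proved that linear continuous-time consensus dynamics, with a dwell time and two-sided integral bounds on the weights, is robust to bounded disturbances exactly when the switching graph is uniformly quasi-strongly connected. We give a short, self-contained proof under the same assumptions. Its core is an explicit function of the sorted states, depending on a parameter $\delta\in(0,1)$. This function shrinks by a fixed factor under every stochastic matrix whose entries on the diagonal and along some directed spanning tree are at least $\delta$. A single connectivity window therefore suffices for the analysis, and no information has to be followed through the network. The two companion theorems on integral robust consensus are proved as well, with a gain independent of the network.
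\end{abstract}

\section{Introduction}
Many coordination tasks in multi-agent networks rely on a simple rule: each agent moves its state towards the states of its current neighbors \cite{tsi,jad,saber}. Whether the agents reach a consensus depends on the connectivity of the communication graph over time. For directed graphs, the usual condition is that the arcs collected over each window of a fixed length contain a spanning tree \cite{mor04,lin}; see \cite{abr} for recent explicit rates. For bidirectional graphs, the windows may be arbitrarily long \cite{mor05,bhot,lorenz}.

Shi and Johansson \cite{sj} showed that these conditions also govern robustness to noise; see also their journal paper \cite{sj13}. Their main theorem assumes a dwell time and integral bounds on the weights. It says that an input-to-state estimate holds for the spread of the states if and only if the graph is uniformly quasi-strongly connected.

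The difficulty is that the spread need not decrease in one window, and the root may change before the next. The proof in \cite{sj} finds a root that recurs in many windows and propagates noisy bounds from it, node by node. The shortest alternative we know first passes to the transition matrices of the windows, a standard step \cite{mh,pc}. It then multiplies $N-1$ of them, where $N$ is the number of agents. An induction on growing sets of nodes shows that any two rows of the product overlap \cite{cma,cfn}, and Hajnal's ergodicity inequality \cite{hajnal} turns the overlap into a contraction.

The aim of this paper is to dispense with the product, the induction and the ergodicity coefficient. Write $x_{(1)}\le\dots\le x_{(N)}$ for the sorted states and, for $0<\delta<1$, put
\begin{equation}\label{V}
V(x)=\max_{1\le p<q\le N}\frac{x_{(q)}-x_{(p)}}{1-\delta^{\,q-p}}.
\end{equation}
For a suitable $\delta$, the noise-free dynamics contracts $V$ in \emph{every} window, wherever the root lies. The proof subtracts two inequalities (Lemma~\ref{lem:V}). Noise is then added by variation of constants.

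Sorted states have been used before for reciprocal interactions, notably by Hendrickx and Tsitsiklis \cite{ht}. The closest work is Chazelle's on twist systems \cite{chazelle}. Our Lemma~\ref{lem:rank} is the counting step in the proof of his Theorem~2.1, and he also weights differences of sorted states by a function of their rank distance. His graphs are undirected or cut-balanced, so that cuts are crossed in both directions. What we add is that one direction, away from the root, is enough to contract (\ref{V}). We have not found this function in the literature, although concave changes of distance are familiar from coupling arguments \cite{eberle}. The new argument concerns directed graphs. For bidirectional graphs we combine the same preliminary lemmas with the known discrete-time argument of \cite{bhot,lorenz}.

Section 2 fixes notation, and Section 3 states the three main theorems of \cite{sj}. Sections 4 and 5 prove them for directed and bidirectional graphs, and Section 6 concludes. Only the basic theory of linear differential equations is assumed. The event-triggered application in \cite{sj} is not treated.

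\section{Preliminaries}

\subsection{Directed Graphs}
All graphs have node set $\cV=\{1,\dots,N\}$, $N\ge2$, and no self-loops. An arc $(j,i)$ goes from $j$ to $i$. It \emph{leaves} a set $S$ if $j\in S$ and $i\notin S$, and \emph{enters} $S$ if $j\notin S$ and $i\in S$. Every node counts as reachable from itself. A \emph{center}, or root, is a node from which all nodes are reachable, and a graph with a center is \emph{quasi-strongly connected}. If a proper subset of $\cV$ contains a center, then some arc leaves it. A graph is \emph{bidirectional} if the reverse of each arc is an arc. In a connected bidirectional graph, every node is a center.

\subsection{Sorted Vectors}
For $x\in\R^N$, let $x_{(p)}$ be the $p$-th smallest coordinate. Thus $x_{(p)}\le c$ if at least $p$ coordinates are at most $c$, and $x_{(p)}\ge c$ if at least $N-p+1$ coordinates are at least $c$. Let $|x|=\max_i|x_i|$. The \emph{spread}
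$$
\cH(x)=x_{(N)}-x_{(1)}=\max_{i,j}(x_i-x_j)
$$
is a seminorm with $\cH(x)\le2|x|$. Directly from (\ref{V}),
\begin{equation}\label{equiv}
\cH(x)\le V(x)\le \frac{\cH(x)}{1-\delta}.
\end{equation}

A matrix is \emph{stochastic} if it is nonnegative and its rows sum to one. Such a matrix cannot raise the largest coordinate of a vector or lower the smallest. A stochastic matrix $P$ is \emph{$\delta$-adapted} to a graph if $P_{ij}\ge\delta$ whenever $i=j$ or $(j,i)$ is an arc.

A function $\gamma:\R_{\ge0}\to\R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero as $t\to\infty$.

\section{Problem Statement and Main Results}

\subsection{Network, Dynamics and Assumptions}
Let $\cG_{\sigma(t)}$, $t\ge0$, be a piecewise constant graph, taken to be right-continuous, and let $a_{ij}(t)\ge0$ be piecewise continuous weights. Put $b_{ij}(t)=a_{ij}(t)$ if $(j,i)$ is an arc of $\cG_{\sigma(t)}$, and $b_{ij}(t)=0$ otherwise. The agents obey
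\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j=1}^N b_{ij}(t)\big(x_j(t)-x_i(t)\big)+w_i(t),\qquad i\in\cV,
\end{equation}
in the sense of Carath\'eodory. The following assumptions of \cite{sj} hold throughout.

\medskip
\noindent{\bf A1.} {\it (Dwell Time)} Consecutive switching times are at least $\tau_D>0$ apart.

\noindent{\bf A2.} {\it (Weights Rule)} For some constants $a_*,a^*>0$, all $i\ne j$ and all $t\ge0$,
$$a_*\le\int_t^{t+\tau_D}a_{ij}(s)\,ds\le a^*.$$

\noindent{\bf A3.} {\it (Disturbance Regularity)} The disturbance $w$ belongs to the set $\mathcal F$ of functions that are continuous outside a null set and satisfy $\|w\|_\infty=\operatorname{ess\,sup}_t|w(t)|<\infty$.
\medskip

The \emph{joint graph} $\cG(I)$ consists of all arcs present at some time in the interval $I$.

\begin{defn}
The switching graph is \emph{uniformly quasi-strongly connected} (UQSC) if, for some $T>0$, every $\cG([t,t+T))$ with $t\ge0$ has a center. A switching graph that is bidirectional at all times is \emph{infinitely jointly connected} (IJC) if every $\cG([t,\infty))$ is connected.
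\end{defn}

\subsection{The Robust Consensus Problem}
Fix any initial time $t_0\ge0$ and write $x^0=x(t_0)$.

\begin{defn}
\emph{Global robust consensus} (GRC) means that there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with
$$
\cH(x(t))\le\beta\big(\cH(x^0),t-t_0\big)+\gamma(\|w\|_\infty)
$$
for all $x^0\in\R^N$, $w\in\mathcal F$ and $t\ge t_0$. \emph{Global integral robust consensus} (GIRC) is the same property with the last term replaced by $\int_{t_0}^t\gamma(|w(s)|)\,ds$.
\end{defn}

\subsection{Main Results}
The following are Theorems 1--3 of \cite{sj}, with the integral gain and the role of $t_0$ made explicit.

\begin{thm}\label{thm1}
Under A1--A3, GRC holds for (\ref{sys}) if and only if the switching graph is UQSC. In that case $\beta$ and $\gamma$ can be chosen independently of $t_0$.
\end{thm}

\begin{thm}\label{thm2}
Under A1--A3, if the switching graph is UQSC, then GIRC holds for (\ref{sys}), with $\gamma(r)=2r$ and with $\beta$ independent of $t_0$.
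\end{thm}

\begin{thm}\label{thm3}
Under A1--A3, if the switching graph is bidirectional at all times, then GIRC holds for (\ref{sys}) if and only if the graph is IJC. In that case one can take $\gamma(r)=2r$.
\end{thm}

\begin{remark}
The necessity statements require the estimate for only one initial time. In Theorem~\ref{thm3}, $\beta$ must be allowed to depend on $t_0$, because an IJC graph may have arbitrarily long periods without arcs. The estimates in \cite{sj} are written for $t_0=0$.
\end{remark}

\section{Convergence: Directed Graphs}
We begin with necessity in Theorem~\ref{thm1}, following \cite{sj,lin}. Suppose that the graph is not UQSC, and let $T>0$. Some interval of length $t_0+T$ has a joint graph without a center. So does its final part $[t_*,t_*+T)$, and $t_*\ge t_0$. In the latter joint graph, choose a node $v$ that reaches as many nodes as possible. Let $\cV_1$ consist of the nodes that reach $v$, and $\cV_2$ of those that $v$ does not reach. Both sets are nonempty, and no arc enters either. They are disjoint, since a common node would reach more nodes than $v$.

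Take $x^0=0$. Let $w$ be zero before $t_*$ and the indicator vector of $\cV_1$ from then on. At time $t_*+T$ the state equals $T$ on $\cV_1$ and $0$ on $\cV_2$. GRC would therefore give $T\le\gamma(1)$ for every $T$, which is impossible.

\subsection{Key Lemmas}
Let $\Phi(t,s)$ be the transition matrix of (\ref{sys}) with $w=0$. For $\ell>0$ put
$$
K(\ell)=(N-1)a^*\lceil\ell/\tau_D\rceil,\qquad \delta(\ell)=\min\{1,a_*\}\,e^{-2K(\ell)}\in(0,1).
$$
The first lemma is a standard estimate.

\begin{lem}\label{lem:Phi}
For $t\ge s$, the matrix $\Phi(t,s)$ is stochastic. If $t-s\le\ell$, it is $\delta(\ell)$-adapted to the graph of arcs that are present throughout some subinterval of $[s,t)$ of length $\tau_D$.
\end{lem}

\begin{proof}
Constant vectors are equilibria, so the rows sum to one. With $\lambda_i=\sum_jb_{ij}$ and $I$ the identity matrix, an integrating factor gives
$$
\Phi_{ij}(t,s)=I_{ij}\,e^{-\int_s^t\lambda_i}+\sum_k\int_s^te^{-\int_r^t\lambda_i}\,b_{ik}(r)\,\Phi_{kj}(r,s)\,dr.
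$$
The coefficients are nonnegative, so the Picard iterates starting from zero increase to $\Phi$. In particular $\Phi\ge0$. If $t-s\le\ell$, then $\int_s^t\lambda_i\le K(\ell)$ for all $i$ by A2, and the second iterate is at least $e^{-2K(\ell)}\big(I_{ij}+\int_s^tb_{ij}\big)$. For the arcs $(j,i)$ in question, A2 gives $\int_s^tb_{ij}\ge a_*$.
\end{proof}

In the next two lemmas, $\delta\in(0,1)$ is arbitrary.

\begin{lem}\label{lem:rank}
Let $P$ be $\delta$-adapted to a graph in which an arc leaves a set $S$ of $k$ nodes. If $x_j\le c$ for all $j\in S$, then $(Px)_{(k+1)}\le\delta c+(1-\delta)x_{(N)}$.
\end{lem}

\begin{proof}
If $P_{ij}\ge\delta$, then $(Px)_i\le\delta x_j+(1-\delta)x_{(N)}$. Apply this to each $i=j\in S$ and to an arc $(j,i)$ leaving $S$. This bounds $k+1$ distinct coordinates.
\end{proof}

\begin{lem}\label{lem:V}
If $P$ is $\delta$-adapted to a quasi-strongly connected graph, then for all $x\in\R^N$,
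$$
V(Px)\le(1-\xi)V(x),\qquad\text{where }\ \xi=(1-\delta)\delta^{N-1}.
$$
\end{lem}

\begin{proof}
Number the nodes so that $x_1\le\dots\le x_N$, let $v$ be a center, and put $y=Px$. Fix $p<q$. Then $v<q$ or $v>p$. Negating $x$ and reversing the numbering and the ranks exchanges these cases, while preserving $V(x)$, $q-p$ and $y_{(q)}-y_{(p)}$. We may therefore assume $v<q$.

The set $\{1,\dots,q-1\}$ contains the center, so an arc leaves it. Hence
$$
y_{(q)}\le\delta x_{q-1}+(1-\delta)x_N,\qquad y_{(p)}\ge\delta x_p+(1-\delta)x_1.
$$
The first inequality is Lemma~\ref{lem:rank}. The second holds because $P_{ii}\ge\delta$ gives this lower bound for each of $y_p,\dots,y_N$. Subtracting and using (\ref{V}), we obtain
\begin{align*}
y_{(q)}-y_{(p)}&\le\delta(x_{q-1}-x_p)+(1-\delta)(x_N-x_1)\\
&\le\big[\delta(1-\delta^{q-p-1})+(1-\delta)(1-\delta^{N-1})\big]V(x)
=(1-\delta^{q-p}-\xi)\,V(x).
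\end{align*}
This includes $q=p+1$, where the first summand in both lines is zero. Divide by $1-\delta^{q-p}\in(0,1)$ and maximize over $p<q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}: UQSC Implies GRC}
Let $T$ be the UQSC constant, and put $\hat T=T+2\tau_D$ and $\delta=\delta(\hat T)$. For any $s\ge0$, the graph $\cG([s+\tau_D,s+\tau_D+T))$ has a center. By A1, each of its arcs is present throughout a subinterval of $[s,s+\hat T)$ of length $\tau_D$. By Lemmas \ref{lem:Phi} and \ref{lem:V}, $\Phi(s+\hat T,s)$ therefore contracts $V$ by the factor $1-\xi$. An incomplete last window does not increase $\cH$, so (\ref{equiv}) gives
\begin{equation}\label{decay}
\cH(\Phi(t,s)z)\le\kappa(t-s)\,\cH(z),\qquad \kappa(r)=\frac{(1-\xi)^{\lfloor r/\hat T\rfloor}}{1-\delta},
\end{equation}
for all $t\ge s$ and $z\in\R^N$.

Since $\cH$ is a seminorm, variation of constants yields, for any switching graph,
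\begin{equation}\label{voc}
\cH(x(t))\le\cH\big(\Phi(t,t_0)x^0\big)+\int_{t_0}^t\cH\big(\Phi(t,s)w(s)\big)\,ds.
\end{equation}
Insert (\ref{decay}), and use $\cH(w(s))\le2|w(s)|$ and $\int_0^\infty\kappa=\hat T/((1-\delta)\xi)$. The result is
$$
\cH(x(t))\le\frac{(1-\xi)^{(t-t_0)/\hat T-1}}{1-\delta}\,\cH(x^0)+\frac{2\hat T}{(1-\delta)\xi}\,\|w\|_\infty,
$$
which is GRC with constants independent of $t_0$. \qed

\subsection{Convergence Time}
Let the graph be UQSC, $w=0$ and $0<\epsilon<1$. By (\ref{decay}), $\cH(x(t))\le\epsilon\,\cH(x^0)$ as soon as
$$
t-t_0\ge\hat T\Big\lceil\frac1\xi\ln\frac1{(1-\delta)\epsilon}\Big\rceil.
$$
For fixed $T,\tau_D,a_*,a^*$, we have $\ln(1/\xi)=O(N^2)$. The corresponding exponent for UQSC graphs in \cite{sj} has order $d_0^2N^2$ when a longest simple path in $\cG([0,\infty))$ has length $d_0\ge2$.

\begin{remark}
The power $N-1$ of $\delta$ in Lemma~\ref{lem:V} is optimal, and the example that shows this also explains the denominators in (\ref{V}). Let $\delta<1/2$ and $\theta=\delta/(1-\delta)$. Define $P$ by $(Px)_1=x_1$ and
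$$
(Px)_i=\delta x_{i-1}+\delta x_i+(1-2\delta)x_N,\qquad i\ge2.
$$
This matrix is $\delta$-adapted to a directed path. For $x_i=1-\theta^{i-1}$ and $i\ge2$, we have $(Px)_i=x_i-(1-2\delta)\theta^{N-1}\ge(1-\theta^{N-1})x_i$. The first coordinate stays zero, so $\cH(P^kx)\ge(1-\theta^{N-1})^k\cH(x)$ for all $k$. Thus $\xi$ cannot be replaced by any number larger than $\theta^{N-1}$.
\end{remark}

\begin{remark}
For $N>2$, Ofir and Morse \cite{om} show that no submultiplicative consensus seminorm makes all rooted stochastic matrices with positive diagonal contractive. Lemma~\ref{lem:V} is consistent with this, because it fixes the lower bound $\delta$ and lets $V$ depend on it.
\end{remark}

\subsection{Proof of Theorem \ref{thm2}}
Because $\Phi(t,s)$ is stochastic, the integrand in (\ref{voc}) is at most $2|w(s)|$. Hence, for any switching graph,
\begin{equation}\label{integral}
\cH(x(t))\le\cH\big(\Phi(t,t_0)x^0\big)+2\int_{t_0}^t|w(s)|\,ds.
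\end{equation}
Under UQSC, (\ref{decay}) bounds the first term by the same function $\beta$ as in Theorem~\ref{thm1}. \qed

\section{Convergence: Bidirectional Graphs}
The graph is now bidirectional at all times. By (\ref{integral}), sufficiency in Theorem~\ref{thm3} is a question about the noise-free system.

\subsection{Time-axis Partition}
Assume IJC. Choose $T_0\ge t_0$ so that the graph is constant on $[T_0,T_0+\tau_D)$; either $t_0$ or the next switching time will do. By A1, we can cut $[T_0,\infty)$ into half-open \emph{slots}, with lengths in $[\tau_D,2\tau_D]$, on each of which the graph is constant. By Lemma~\ref{lem:Phi}, the transition matrix of a slot is $\eta$-adapted to its graph, where $\eta=\delta(2\tau_D)$.

By IJC, consecutive slots can be grouped into finite blocks $[T_{k-1},T_k)$, $k\ge1$, whose joint graphs are connected. As in \cite{sj}, let $J(t)$ count the blocks completed by time $t$. Then $J(t)\to\infty$.

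\subsection{Proof of Theorem \ref{thm3}}
(Necessity.) Suppose that $\cG([t_*,\infty))$ is disconnected for some $t_*$, which we may take to be at least $t_0$. Let $z$ be the indicator vector of one component. With $w=0$ and $x^0=\Phi(t_*,t_0)^{-1}z$, we have $x(t)=z$ for all $t\ge t_*$. The spread does not tend to zero, so GIRC fails.

(Sufficiency.) Let $z(t)=\Phi(t,t_0)x^0$, $M=z_{(N)}(T_0)$ and $h=\cH(z(T_0))$. We claim that for $k=0,\dots,N-1$ there is a slot endpoint $s_k\in[T_0,T_k]$ with
\begin{equation}\label{ladder}
z_{(k+1)}(s_k)\le M-\eta^kh.
\end{equation}
For $k=0$, take $s_0=T_0$. Given $s_{k-1}$, let $S$ consist of $k$ nodes whose states at that time are at most $c=M-\eta^{k-1}h$. Let $[s,s_k)$ be the first slot from $s_{k-1}$ on in which an arc leaves $S$. It exists and $s_k\le T_k$, because $\cG([T_{k-1},T_k))$ is connected. By bidirectionality, no arc enters $S$ during $[s_{k-1},s)$. The nodes of $S$ thus form a noise-free system of their own, and their states at time $s$ are still at most $c$. Since $z_{(N)}(s)\le M$, Lemma~\ref{lem:rank} applied to $\Phi(s_k,s)$ gives (\ref{ladder}).

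The maximum of $z$ never rises and its minimum never falls. The case $k=N-1$ therefore gives $\cH(z(T_{N-1}))\le(1-\eta^{N-1})h$. The same argument applies to each later group of $N-1$ blocks, so (\ref{integral}) yields
\begin{equation}\label{bi}
\cH(x(t))\le(1-\eta^{N-1})^{\lfloor J(t)/(N-1)\rfloor}\,\cH(x^0)+2\int_{t_0}^t|w(s)|\,ds.
\end{equation}
The coefficient of $\cH(x^0)$ is independent of $x^0$ and $w$, is nonincreasing, and tends to zero. Bounding it by a continuous function that decreases strictly to zero gives GIRC. \qed

\subsection{Convergence Time}
For an IJC graph with $w=0$ and $0<\epsilon<1$, (\ref{bi}) shows that the spread is at most $\epsilon\,\cH(x^0)$ after $(N-1)\lceil\eta^{1-N}\ln(1/\epsilon)\rceil$ blocks, whatever their lengths.

\section{Conclusions}
We have reproved the three robust consensus theorems of Shi and Johansson under their original assumptions. In the directed case, the only fact about connectivity used for sufficiency is that an arc leaves every proper set containing a center. The function (\ref{V}) turns this fact into a contraction within one window, so changes of the center need no attention. Variation of constants then gives both kinds of disturbance estimate.

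\end{document}
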